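# A Discontinuous Glass Transition in Colourful Neighbourhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the colour diversity problem, each node of a graph should see as many of $Q$ colours as possible within one link. We analyse it rigorously on random $c$-regular graphs, for all $c\ge3$, $Q\ge2$ and all costs that sum a convex function of the local colour counts. The paramagnetic tree solution gives the annealed free energy and is locally stable against glassy order at every positive temperature. Whenever its entropy turns negative, there is a random first-order transition, in thermodynamic limits taken along subsequences. The Gibbs measure shatters into clusters, their configurational entropy falls to zero, and the free energy becomes singular strictly above the zero entropy temperature, with a dynamical Edwards–Anderson parameter bounded away from zero. Examples include four colours, and a two-body Ising model, on cubic graphs. For four colours and a mixture of connectivities 3 and 4, complete colourings are absent with high probability up to mean connectivity $3.825$, where the paramagnetic entropy is already positive. This confirms a conjecture of Wong and Saad on regular graphs and at zero temperature.

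## 1 Introduction

Mean-field theory offers two routes from a paramagnet to a glass. In the first, the paramagnet becomes locally unstable and the order parameter grows from zero. In the second, the *random first-order transition* [1], the paramagnet stays locally stable. The Gibbs measure shatters into exponentially many clusters, and the free energy becomes singular only when the entropy of the clusters is exhausted. The cavity method predicts the second route for many optimisation problems on sparse graphs [2, 3].

Shattering has been proved for colouring and satisfiability with many colours or long clauses [4], and for $p$-spin models with large $p$ [5, 6]. For the nearest neighbour Potts antiferromagnet, the condensation point has a rigorous variational description [7, 8]. Closest to the present work, Auffinger, El Alaoui and Sellke [9] showed that in Gaussian mean-field models a discontinuous transition is always preceded by shattering. For a given sparse model with small parameters, one must still prove that the transition exists and is discontinuous.

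We do so for the colour diversity problem, which arose in distributed storage [10] and is a Potts model with second neighbour interactions. Wong and Saad [11] solved it in the tree approximation for $Q=4$ and met an anomaly: the paramagnetic entropy becomes negative before their glassy solution appears. At connectivity 3 these events occur at $T\approx0.65$ and $T\approx0.575$ respectively. They attributed the anomaly to the second neighbour interactions. They conjectured that the true transition precedes the zero entropy line, and hence that complete colourings require a mean connectivity beyond the zero entropy point, near $3.82$.

Later cavity studies treated the colouring threshold [12] and the Ising case [13]. Rigorous work, under the name of domatic partitions, has concerned the existence of complete colourings [14, 15].

We show that the mechanism behind the anomaly is general. On regular graphs, a convex neighbourhood cost excludes a local glassy instability at every positive temperature. A negative entropy then forces a random first-order transition.

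Section 2 defines the model and states the results. Section 3 proves the stability of the paramagnet, and section 4 derives the glass transition. Section 5 treats mixed connectivities at zero temperature. Concentration estimates and entropy calculations are in the appendices.

## 2 The Model

### 2.1 The cost function

Fix integers $c\ge3$ and $Q\ge2$. Let $G$ be obtained by pairing uniformly at random the half-edges of $N$ nodes, each with $c$ ordered half-edges, where $cN$ is even. It is simple with probability bounded away from zero [16]. Statements holding with high probability (w.h.p.) therefore also hold for the uniform simple graph.

Given a colouring $\sigma\in[Q]^N$, the *star* of a node is $x=(x_0,x_1,\dots,x_c)$, its own colour followed by those of its neighbours. Let $n_a(x)$ count the entries equal to $a$, and let $k(x)=\#\{i\ge1:x_i=x_0\}$. The energy $E(\sigma)$ is the sum over all nodes of
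$$\phi(x)=\sum_{a=1}^Q\psi(n_a(x))+h\,k(x).$$
We assume

**(A)** $\psi$ is real and convex, $h\ge0$, and either $h=0$ or $c\le(Q-1)^2+1$.

The *quadratic cost* of [11] has $\psi(n)=n^2$ and $h=0$. For $Q=2$ it is, up to a constant, the Ising energy $\frac12\sum_i(s_i+\sum_{j\sim i}s_j)^2$. The number of missing colours corresponds to $\psi(n)=\mathbf 1[n=0]$ and $h=0$. The model of [11] with second neighbour strength $\lambda\in[0,1]$ has $\psi(n)=\lambda n^2$ and $h=2(1-\lambda)$.

### 2.2 The statistical physics

At inverse temperature $\beta=1/T$, put
$$Z=\sum_\sigma e^{-\beta E(\sigma)},\qquad \Gamma_\beta(\sigma)=\frac{e^{-\beta E(\sigma)}}Z,\qquad F_N(\beta)=\frac1N\,\mathbb E\ln Z .$$
The free energy per node is $-TF_N$. For $z>0$ define probability laws on stars and on links by
$$\mu_z(x)=\frac{e^{-\beta\phi(x)}z^{k(x)}}{A(z)},\qquad \pi_z(a,a')=\frac{z^{2\cdot\mathbf 1[a=a']}}{Q(Q-1+z^2)} .$$
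The paramagnetic tree equation of [11] says that $(x_0,x_1)$ has law $\pi_z$ under $\mu_z$. It has a unique solution $z$ (Lemma 2), at which we write $\mu$ and $\pi$. The tree predictions for $F_N$ and for the entropy are
$$\Phi(\beta)=\ln A(z)-\frac c2\ln[Q(Q-1+z^2)],\qquad S=\Phi-\beta\Phi' .\tag{1}$$

Let $\omega_{aa'}$ be the fraction of nodes with $\sigma_i=a$ and $\tau_i=a'$. The *overlap* $q(\sigma,\tau)\ge0$ is defined by
$$q^2=\frac{Q^2}{Q-1}\sum_{a,a'}\big(\omega_{aa'}-Q^{-2}\big)^2 .$$
It is normalised like the Edwards–Anderson parameter, being 1 for identical balanced colourings. Always $q^2\le Q+1$, and recolouring one node changes $q$ by at most $2\sqrt Q/N$.

### 2.3 Main results

**Theorem 1 (stability).** *Assume (A) and fix $B<\infty$. There are $\delta,\kappa>0$ such that, for $0\le\beta\le B$ and $0\le t\le2\delta$,*
$$\mathbb EZ=e^{N(\Phi+o(1))},\qquad \mathbb E\sum_{t\le q(\sigma,\tau)\le2\delta}e^{-\beta E(\sigma)-\beta E(\tau)}\le e^{N(2\Phi-\kappa t^2+o(1))}.$$

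We do not prove that $F_N$ converges at all temperatures, so limits are taken along subsequences.

**Theorem 2 (shattering).** *Assume (A) and fix $B<\infty$. There are $\delta,s_0,q_0>0$ with the following property. Every sequence of sizes $N\to\infty$ has a subsequence along which $F_N$ converges to some $F$ on $[0,B]$, and (a)–(c) hold for a Lipschitz function $\Sigma$ on $[0,B]$ with $\Sigma(0)>s_0$.*

*(a) $F(\beta)=\Phi(\beta)$ if $\Sigma(\beta)\ge0$, and $F(\beta)<\Phi(\beta)$ otherwise.*

*(b) Let $t>0$. If $\Sigma(\beta)\ge0$, the overlap of two independent Gibbs samples avoids $[t,2\delta]$. If $\Sigma(\beta)>0$, it is less than $t$. Both statements fail with exponentially small probability.*

*(c) Suppose $0\le\Sigma(\beta)<s_0$. For each $\varepsilon>0$ there is $\eta>0$ such that w.h.p. there are disjoint sets of colourings $\mathcal C_1,\dots,\mathcal C_M$ for which*

1. *$M\le e^{N(\Sigma(\beta)+\varepsilon)}$, and $\Gamma_\beta(\mathcal C_j)\le e^{-N(\Sigma(\beta)-\varepsilon)}$ for every $j$;*
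2. *different sets are at Hamming distance at least $\delta N/(2\sqrt Q)$;*
3. *$\Gamma_{\beta'}(\bigcup_j\mathcal C_j)\ge1-e^{-\eta N}$ whenever $|\beta'-\beta|\le\eta$;*
4. *at each such $\beta'$, the stationary single-site heat-bath dynamics $(\sigma^m)$ satisfies $\mathbb E\,q(\sigma^0,\sigma^m)^2\ge q_0^2$ for all $m\le e^{\eta N/2}$.*

Thus $\Sigma$ is the configurational entropy wherever it lies in $[0,s_0)$. Property 4 bounds the Edwards–Anderson parameter from below, in its original dynamical sense.

**Theorem 3 (the glass transition).** *Assume (A), and suppose $S$ has a zero. Let $\beta_s$ be the first zero, and take any subsequence from Theorem 2 with $B=\beta_s$. Then there are $0<\beta_1<\beta_K\le\beta_c<\beta_s$ such that*

- *$0<\Sigma<s_0$ on $(\beta_1,\beta_K)$, and $\Sigma(\beta_K)=\Sigma(\beta_c)=0$;*
- *$F=\Phi$ on $[0,\beta_c]$, and $F$ is not analytic at $\beta_c$.*

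*The entropy $S$ does have a zero in the following cases:*

*(i) the quadratic cost, whenever $Q$ divides $c+1$;*

*(ii) the quadratic cost, for all sufficiently large $c$ and all $2\le Q\le c+1$;*

*(iii) $Q=4$, $c=3$ and every second neighbour strength $0<\lambda\le1$.*

By Theorem 2(c), the dynamical order parameter is at least $q_0$ on both sides of $\beta_c$, close to it. This is the sense in which the transition is discontinuous.

For the last result, a fraction $p+o(1)$ of the nodes have connectivity 4 and the rest have connectivity 3, so $\langle c\rangle=3+p$. A colouring is *complete* if every star contains all colours.

**Theorem 4 (zero temperature).** *Let $Q=4$. If $3\le\langle c\rangle\le3.825$, then w.h.p. there is no complete colouring. The zero temperature paramagnetic entropy, which is negative at $\langle c\rangle=3$, is positive at $\langle c\rangle=3.825$.*

## 3 The Paramagnetic State

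### 3.1 Negative dependence

Write $H$ for entropy and $D$ for relative entropy. For a law $\nu$ on a product of $m$ copies of a set, $\nu_i$ is its $i$th marginal and $\bar\nu=\frac1m\sum_i\nu_i$. Call a law $\xi$ on $[Q]^m$, $m\ge2$, *repulsive* if $\xi(y)\propto\exp[-\sum_a\psi_a(n_a(y))]$ with each $\psi_a$ real and convex.

We use the following theorem of Bristiel and Caputo [17, Corollary 1.14, in its dual form]. For every law $\nu$ on permutations of $[m]$,
$$\sum_iD(\nu_i\|\mathrm{unif})\le\gamma_mD(\nu\|\mathrm{unif}),\qquad\gamma_m=\frac{m\ln m}{\ln m!}.\tag{2}$$
Note that $1<\gamma_m<2$ for $m\ge3$.

**Lemma 1.** *Let $\xi,\xi'$ be repulsive.*

*(i) $\mathrm{Cov}_\xi(f(y_1),f(y_2))\le0$ for every $f$.*

*(ii) $\mathbb E_\xi\prod_ig(y_i)\le(\mathbb E_\xi g(y_1))^m$ for every $g\ge0$.*

*(iii) $D(\nu\|\xi)\ge mD(\bar\nu\|\xi_1)$ for every $\nu$ on $[Q]^m$.*

*(iv) $D(\nu\|\xi\otimes\xi')\ge(m/\gamma_m)D(\bar\nu\|\xi_1\otimes\xi_1')$ for every $\nu$ on $([Q]^2)^m$.*

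Parts (i)–(iii) are known from the theories of Lorentzian polynomials [18] and entropic independence [19]. We include a short proof, using Oppenheim's trickle-down argument [20].

*Proof.* (i) Let $\theta$ be the largest eigenvalue of $f\mapsto\mathbb E[f(y_2)\mid y_1=\cdot\,]$ on mean-zero functions. We need $\theta\le0$. For $m=2$, convexity makes the matrix $\xi(a,a')$ a rank-one matrix minus a nonnegative diagonal one. It has at most one positive direction, which the constants supply, so $\theta\le0$.

For $m>2$, conditioning on $y_3$ leaves a repulsive law. For a unit eigenfunction $f$, induction gives
$$\theta=\mathbb Ef(y_1)f(y_2)\le\mathbb E\big(\mathbb E[f(y_1)\mid y_3]^2\big)=\theta^2 .$$
Full support gives $\theta<1$, so $\theta\le0$.

(ii) Let $P(g)$ be the left side. For $g>0$, tilting $\xi$ by $\prod_i g(y_i)$ keeps it repulsive. The second derivative of $P^{1/m}$ in a direction $v$ is $(m-1)P^{1/m}$ times the tilted covariance in (i) with $f=v/g$. Hence $P^{1/m}$ is concave, and lies below its tangent plane at $g=1$.

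(iii) Apply (ii) with $g=\bar\nu/\xi_1$ in the Gibbs inequality $D(\nu\|\xi)\ge\mathbb E_\nu\sum_i\ln g(y_i)-\ln P(g)$.

(iv) First let $\nu$ be a law on $[Q]^m$, and let $n$ be the vector of colour counts. Write $D(\nu\|\xi)=D'+D''$, where $D'$ is the divergence of the laws of $n$ and $D''$ is the conditional divergence given $n$. Part (iii), applied to the symmetrisation of $\nu$, gives $mD(\bar\nu\|\xi_1)\le D'$.

Given $n$, the law $\xi$ is a uniform arrangement of a multiset. Numbering equal colours at random turns arrangements into permutations and preserves the divergence. Joint convexity, data processing and (2) now give
$$\sum_iD(\nu_i\|\bar\nu)\le\mathbb E_\nu\sum_iD\big(\nu_i(\cdot\mid n)\,\big\|\,n/m\big)\le\gamma_mD''.$$
Adding the two bounds yields $\sum_iD(\nu_i\|\xi_1)\le\gamma_mD(\nu\|\xi)$.

For a pair $(y,y')$, apply this to the law of $y$ and to the law of $y'$ given $y$. Conditioning $y_i'$ on $y_i$ alone can only lower its average divergence from $\xi_1'$. The chain rule therefore gives $\sum_iD(\nu_i\|\xi_1\otimes\xi_1')\le\gamma_mD(\nu\|\xi\otimes\xi')$, and convexity finishes the proof. ∎

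### 3.2 The tree equation

**Lemma 2.** *Under (A), the tree equation has a unique solution $z$. It is analytic in $\beta$, lies in $(0,1]$, and maximises the expression for $\Phi$ in (1) over $z>0$. The link correlation $\rho=(z^2-1)/(Q-1+z^2)$ satisfies*
$$-(c-1)^{-1/2}<\rho\le0.$$

*Proof.* Let $r(z)=\mu_z(x_1=x_0)$ and $L(z)=\ln[(Q-1)r/(1-r)]$. The tree equation reads $L(z)=2\ln z$. Given $x_0$, the neighbours have a repulsive law, so Lemma 1(i) gives
$$\frac{dL}{d\ln z}=\frac{\mathrm{Var}\,k}{c\,r(1-r)}\in[0,1].\tag{3}$$
Existence, uniqueness and analyticity follow. The $z$-derivative of the expression in (1) has the sign of $L(z)-2\ln z$, which proves maximality.

At $z=e^{\beta h}$ the law of the whole star is repulsive, so $r\le1/Q$ there. Hence $L(1)\le0$, and the solution has $z\le1$. Thus $-1/(Q-1)<\rho\le0$, which suffices if $c\le(Q-1)^2+1$.

Otherwise $h=0$ and $Q\le c$. The law $\mu_1$ is then exchangeable, and
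$$(c+1)(1+c\,r(1))=\mathbb E_{\mu_1}\sum_an_a^2\ge\frac{(c+1)^2}Q.\tag{4}$$
This says $e^{L(1)}\ge1-Q/(c+1)$. By (3), the solution satisfies $2\ln z\ge L(1)+\ln z$, so $z\ge1-Q/(c+1)$. Since $Q\ge2$, it follows that $(1-z^2)/Q\le2c/(c+1)^2$. Therefore
$$|\rho|\le\frac{2c}{c^2+1}<\frac2c\le\frac1{\sqrt{c-1}}.\qquad∎$$

### 3.3 The annealed free energy

The *type* $\nu$ of a colouring is the empirical law of its stars. Let $\nu_0$ be the law of $x_0$, and $\nu_e$ the average over $i$ of the law of $(x_0,x_i)$. Call a law on stars *admissible* if $\nu_e$ is symmetric, as it is for every type.

The following count is standard (see [21]). Stars of type $\nu$ can be assigned to the nodes in $e^{NH(\nu)}$ ways, and the pairing is consistent with an assignment with probability $e^{-NcH(\nu_e)/2}$. Both estimates hold up to polynomial factors for every type that can occur. Since $\mathbb E_\nu k=c\sum_a\nu_e(a,a)$, such a type contributes $e^{N(\Phi-\Delta(\nu)+o(1))}$ to $\mathbb EZ$, where
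$$\Delta=D_*-\frac c2D_e,\qquad D_*=D(\nu\|\mu),\qquad D_e=D(\nu_e\|\pi).\tag{5}$$

Put $D_0=D(\nu_0\|\mathrm{unif})$. Lemma 1(iii), applied given the centre, yields $D_*-D_0\ge c(D_e-D_0)$. Since $z\le1$, the law $\pi$ is itself repulsive, and the same lemma yields $D_e\ge2D_0$. Hence $D_*\ge(c+1)D_e/2$, that is,
$$\Delta(\nu)\ge\frac{D(\nu\|\mu)}{c+1}.\tag{6}$$

There are polynomially many types, and for large $N$ they come arbitrarily close to $\mu$. Indeed, take a rational admissible law near $\mu$, use a multiple of it with even integer counts, and give monochromatic stars to the $O(1)$ remaining nodes. This proves $\mathbb EZ=e^{N(\Phi+o(1))}$.

### 3.4 Stability at every positive temperature

A pair of colourings is a colouring by $[Q]^2$. Its type contributes at most $e^{N(2\Phi-\Delta(\nu)+o(1))}$ to $\mathbb EZ^2$, where $\Delta,D_*,D_e,D_0$ now refer to $\mu\otimes\mu$ and $\pi\otimes\pi$.

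**Lemma 3.** *There are $\varepsilon_1,\kappa_1>0$ such that, for $\beta\le B$, every admissible pair law with $D_e\le\varepsilon_1$ has $\Delta\ge\kappa_1D_e$.*

*Proof.* Put $\ell=c-1$. Let $\mathcal H$ be the space of mean-zero functions in $L^2(\pi)$. Let $J$ exchange the two arguments, and define the self-adjoint operator $V$ by
$$\langle f,Vg\rangle=\mathbb E_\mu f(x_0,x_1)g(x_0,x_2).$$
Split $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ orthogonally, where $\mathcal H_0$ consists of the functions of $x_0$. Then $V=I$ on $\mathcal H_0$. Lemma 1(i), applied given $x_0$, shows that $V\le0$ on $\mathcal H_1$. Moreover,
$$c\langle f,(I+\ell V)f\rangle=\mathbb E_\mu\Big(\sum_{i=1}^cf(x_0,x_i)\Big)^2>0\quad\text{for }f\ne0,$$
as one sees from stars with $x_1=\dots=x_c$. So the eigenvalues of $V$ on $\mathcal H_1$ have the form $-t/\ell$ with $0\le t<1$.

*Reduction to a quadratic form.* For pairs, the mean-zero space is $\mathcal H\oplus\mathcal H\oplus(\mathcal H\otimes\mathcal H)$. The corresponding operators are $\hat V=V\oplus V\oplus(V\otimes V)$ and $\hat J=J\oplus J\oplus(J\otimes J)$. Write $\nu_e=(1+f)\,\pi\otimes\pi$, so that $\hat Jf=f$. Apply the Gibbs inequality to $\sum_ig(x_0,x_i)$ with $g=(I+\ell\hat V)^{-1}f$. It gives
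$$D_*\ge\frac c2\langle f,(I+\ell\hat V)^{-1}f\rangle-O(\|f\|^3).$$
Since $D_e=\frac12\|f\|^2+O(\|f\|^3)$,
$$\Delta\ge\frac c4\langle f,Kf\rangle-O(\|f\|^3),\qquad K=(I-\ell\hat V)(I+\ell\hat V)^{-1}.$$
Everything is continuous in $\beta\in[0,B]$. It therefore suffices to show that $K$ is positive definite on the $\hat J$-invariant part of each of the three summands.

On functions of the centre, $K=-\zeta$ with $\zeta=(\ell-1)/(\ell+1)$. On their orthogonal complement $K$ is positive definite. For $e\in\mathcal H_0$ we have
$$Je=\rho e+se',\qquad s=\sqrt{1-\rho^2},$$
where $e\mapsto e'$ is an isometry into $\mathcal H_1$.

*One replica.* Let $f=f_0+f_1\in\mathcal H_0\oplus\mathcal H_1$ with $Jf=f$. Pairing with $f_0$ gives $(1-\rho)\|f_0\|^2=s\langle f_1,f_0'\rangle$. As $\rho\le0$, this implies $\|f_0\|\le\|f_1\|$. Since $K\ge1$ on $\mathcal H_1$, we get $\langle f,Kf\rangle\ge(1-\zeta)\|f\|^2/2$.

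*Two replicas.* Let $f\in\mathcal H\otimes\mathcal H$ be invariant. Write $f=f_0+f_1$, where $f_0$ is its projection on $\mathcal H_0\otimes\mathcal H_0$. On that subspace define the linear map
$$\Lambda(e\otimes g)=e'\otimes g'+\frac\rho s\,(e\otimes g'+e'\otimes g).$$
Then $(J\otimes J)f_0=\rho^2f_0+s^2\Lambda f_0$. Invariance and Cauchy–Schwarz give
$$\|f_0\|^4=\langle f_1,\Lambda f_0\rangle^2\le\langle f_1,Kf_1\rangle\,\langle\Lambda f_0,K^{-1}\Lambda f_0\rangle.\tag{7}$$

Let $P_t$ project onto the eigenspace of $V$ with eigenvalue $-t/\ell$. The form $\langle e',P_tg'\rangle$ on $\mathcal H_0$ is invariant under colour permutations. It therefore equals $w_t\langle e,g\rangle$, with $w_t\ge0$ and $\sum_tw_t=1$. Consequently the last factor in (7) is $\theta\|f_0\|^2$, where
$$\theta=\sum_{t,t'}w_tw_{t'}\left[\frac{\ell+tt'}{\ell-tt'}+\frac{\rho^2}{s^2}\left(\frac{1-t}{1+t}+\frac{1-t'}{1+t'}\right)\right].$$
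Lemma 2 gives $\rho^2/s^2<1/(\ell-1)$. The inner parenthesis equals $2(1-tt')/[(1+t)(1+t')]$, which is at most $2(1-tt')$. On the other hand,
$$\frac1\zeta-\frac{\ell+tt'}{\ell-tt'}=\frac{2\ell(1-tt')}{(\ell-1)(\ell-tt')}\ge\frac{2(1-tt')}{\ell-1}.$$
Since $tt'<1$, we conclude that $\zeta\theta<1$. By (7), $\|f_0\|^2\le\theta\langle f_1,Kf_1\rangle$. Hence $\langle f,Kf\rangle\ge(1-\zeta\theta)\langle f_1,Kf_1\rangle$, which is positive unless $f=0$. ∎

*Proof of Theorem 1.* The first assertion was proved in section 3.3. For the second, we must allow pairs that have small overlap but are strongly correlated on links. Lemma 1(iv), applied given the centre, yields $D_*-D_0\ge(c/\gamma_c)(D_e-D_0)$. Thus
$$\Delta\ge\kappa_2D_e-cD_0,\qquad\kappa_2=c\,(1/\gamma_c-1/2)>0.$$
The $\chi^2$ bound gives $D_0\le(Q-1)q^2$. Choose $\delta\le1$ with $4c(Q-1)\delta^2\le\kappa_2\varepsilon_1/2$. If $q\le2\delta$ and $D_e>\varepsilon_1$, then $\Delta\ge\kappa_2D_e/2$. If $D_e\le\varepsilon_1$, Lemma 3 applies. Finally, Pinsker's inequality gives
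$$D_e\ge D_0\ge\frac{Q-1}{2Q^2}\,q^2.\tag{8}$$
So $\Delta\ge\kappa q^2$ whenever $q\le2\delta$. Summing over types completes the proof. ∎

## 4 Finite Temperature Behaviour

We combine the planting method [4] with a smoothed Franz–Parisi potential [22]. The passage from a gap in the overlap to shattering follows the strategy used for Gaussian models in [9]. Carving clusters around random centres goes back to [23].

### 4.1 The planted ensemble

The planted law of $(G,\sigma)$ is $\mathbb P^*(G,\sigma)=\mathbb P(G)e^{-\beta E(\sigma)}/\mathbb EZ$. Its density with respect to the equilibrium law $\mathbb P(G)\Gamma_\beta(\sigma)$ is $Z/\mathbb EZ$.

Let $\chi(\sigma)=Q\sum_a(\alpha_a-1/Q)^2$, where $\alpha_a$ are the colour frequencies of $\sigma$. Decrease $\kappa$ so that $\kappa\le(Q-1)/(2Q^2)$ and, using (6),
$$\mathbb E\sum_{\chi(\sigma)>\delta^2}e^{-\beta E(\sigma)}\le e^{N(\Phi-\kappa\delta^2+o(1))}.\tag{9}$$
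Set $q_0=\delta^2Q^{-3/2}<\delta$ and $s_0=\kappa q_0^2$. Define
$$Y(G,\sigma)=\sum_\tau\exp\big[-\beta E(\tau)-\kappa\delta N\,(2\delta-q(\sigma,\tau))_+\big],\qquad\Sigma_N=\Phi-\frac1N\mathbb E^*\ln Y.$$

Appendix A establishes the following facts, with a constant $C$.

- $\mathbb P(|\ln Z-NF_N|>tN)\le2e^{-t^2N/C}$.
- For each $\varepsilon>0$, $\mathbb P^*(|\ln Y-\mathbb E^*\ln Y|>\varepsilon N)$ is exponentially small.
- $|\Sigma_N(\beta)-\Sigma_N(\beta')|\le C|\beta-\beta'|+o(1)$, and likewise for $F_N$.

A diagonal argument gives a subsequence along which $F_N\to F$ and $\Sigma_N\to\Sigma$ on $[0,B]$, with Lipschitz limits. We work along it from now on. Jensen's inequality gives $F\le\Phi$.

Let $Z_\sigma(I)$ be the part of $Z$ coming from colourings $\tau$ with $q(\sigma,\tau)\in I$. Write $Y=Z_\sigma([2\delta,\infty))+Y'$. Theorem 1 gives
$$\mathbb E^*Z_\sigma([t,2\delta])\le e^{N(\Phi-\kappa t^2+o(1))},\qquad\mathbb E^*Y'\le e^{N(\Phi-\kappa\delta^2+o(1))}.\tag{10}$$
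The second bound follows from the first, because $Y'\le Z_\sigma([\delta,2\delta])+e^{-\kappa\delta^2N}Z_\sigma([0,\delta])$.

At $\beta=0$ the colourings are uniform, and (8) gives $\mathbb E^*Z_\sigma([2\delta,\infty))\le e^{N(\Phi-4\kappa\delta^2+o(1))}$. By Jensen's inequality, $\Sigma(0)\ge\kappa\delta^2>s_0$.

### 4.2 Validity of the tree approximation

*Proof of Theorem 2(a).* Let $\mathcal E_\varepsilon$ be the event $|N^{-1}\ln Z-\Phi|\le\varepsilon$. Its probabilities under $\mathbb P$ and $\mathbb P^*$ differ by a factor of at most $e^{N(\varepsilon+o(1))}$.

Suppose $\Sigma\ge0$. We have $Z\le Y+Z_\sigma([0,2\delta])$, so $Z\le e^{N(\Phi+\varepsilon)}$ w.h.p. under $\mathbb P^*$. Also $\mathbb P^*(Z\le v)\le v/\mathbb EZ$ for every $v$. Hence $\mathbb P^*(\mathcal E_\varepsilon)\to1$, and $\mathbb P(\mathcal E_\varepsilon)\ge e^{-2\varepsilon N}$ for large $N$. Concentration gives $F\ge\Phi-\varepsilon-\sqrt{2C\varepsilon}$. Letting $\varepsilon\to0$ yields $F=\Phi$.

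Conversely, if $F=\Phi$, then $\mathbb P^*(\mathcal E_\varepsilon)\ge e^{-2\varepsilon N}$ for each $\varepsilon$ and large $N$. If also $\Sigma<0$, then $Z\ge Y\ge e^{N(\Phi+|\Sigma|/2)}$ with planted probability at least $1-e^{-\eta N}$, for a fixed $\eta>0$. For small $\varepsilon$ these statements are incompatible. ∎

*Proof of Theorem 2(b).* Let $\Sigma\ge0$, so $F=\Phi$. An event of planted probability at most $e^{-\eta N}$ has equilibrium probability at most
$$\mathbb P\big(Z<e^{N(\Phi-\eta/2)}\big)+e^{-N(\eta/2-o(1))},$$
which is again exponentially small.

Fix $0<t\le2\delta$ and $\varepsilon>0$. Call $\sigma$ *good* for $G$ if $\chi(\sigma)\le\delta^2$ and
$$|N^{-1}\ln Y-\Phi+\Sigma|\le\varepsilon,\qquad Y'\le e^{N(\Phi-\kappa\delta^2+\varepsilon)},\qquad Z_\sigma([t,2\delta])\le e^{N(\Phi-\kappa t^2+\varepsilon)}.$$
By (9), (10) and concentration, $\sigma$ is good except with exponentially small planted probability. The same then holds in equilibrium.

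By Markov's inequality, all graphs outside an exponentially unlikely set have three properties. The event $\mathcal E_\varepsilon$ holds, the colourings that are not good have exponentially small Gibbs mass, and
$$\Gamma_\beta(\chi>\delta^2)\le e^{-N(\kappa\delta^2-2\varepsilon)}.\tag{11}$$
On such a graph every good $\sigma$ satisfies
$$\Gamma_\beta\big(t\le q(\sigma,\cdot)\le2\delta\big)\le e^{-N(\kappa t^2-2\varepsilon)},\qquad\Gamma_\beta\big(q(\sigma,\cdot)\ge2\delta\big)\le e^{-N(\Sigma-2\varepsilon)}.\tag{12}$$
Taking $\varepsilon$ small proves (b). ∎

### 4.3 The clusters

*Proof of Theorem 2(c).* It suffices to treat small $\varepsilon$, and to prove property 1 with $5\varepsilon$ in place of $\varepsilon$. Take $t=q_0$ and $\Sigma+7\varepsilon<s_0$, and fix a graph as above. For good $\sigma$ we have $Y'\le Y/2$, so
$$\Gamma_\beta\big(q(\sigma,\cdot)\ge2\delta\big)\ge e^{-N(\Sigma+3\varepsilon)}.\tag{13}$$

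*Construction.* Draw $M=\lceil e^{N(\Sigma+4\varepsilon)}\rceil$ independent centres $\tau^1,\dots,\tau^M$ from $\Gamma_\beta$, and put
$$\mathcal C_j=\{\sigma\text{ good}:\ q(\sigma,\tau^j)\ge2\delta,\ \ q(\sigma,\tau^i)<\delta\text{ for all }i<j\}.$$
For $i<j$, the overlap with $\tau^i$ is at least $2\delta$ on $\mathcal C_i$ and less than $\delta$ on $\mathcal C_j$. This gives property 2.

A good $\sigma$ is left out only if no centre has overlap at least $2\delta$ with it, or some centre has overlap in $[\delta,2\delta)$. By (12) and (13), this has probability at most
$$\exp(-e^{\varepsilon N})+Me^{-N(s_0-2\varepsilon)}\le3e^{-\varepsilon N}.$$
By (11), all centres have $\chi\le\delta^2$ with probability $1-o(1)$. We can therefore fix centres with $\chi\le\delta^2$ that leave out an exponentially small Gibbs mass. Since $|E|=O(N)$, we have $\Gamma_{\beta'}\le e^{O(N|\beta'-\beta|)}\Gamma_\beta$. Property 3 follows for small $\eta$.

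*Cluster masses.* Define the matrix $W_\sigma(i,j)=Q\,\mathbf 1[\sigma_i=\sigma_j]-1$, and use the entrywise inner product divided by $N^2$. Then $\|W_\sigma\|\le Q$ and
$$\langle W_\sigma,W_\tau\rangle=(Q-1)\,q(\sigma,\tau)^2-\chi(\sigma)-\chi(\tau).\tag{14}$$
Every $\sigma\in\mathcal C_j$ has $\langle W_\sigma,W_{\tau^j}\rangle\ge2\delta^2$. So any weighted average $\overline W$ of the $W_\sigma$ over $\mathcal C_j$ satisfies
$$\|\overline W\|^2\ge4\delta^4/Q^2=4Qq_0^2.\tag{15}$$

By (14) and (15), two independent samples from $\Gamma_\beta(\cdot\mid\mathcal C_j)$ have $\mathbb Eq^2\ge4q_0^2$. Their overlap is thus at least $q_0$ with probability at least $3q_0^2/(Q+1)$. Hence some $\sigma\in\mathcal C_j$ satisfies
$$\frac{3q_0^2}{Q+1}\,\Gamma_\beta(\mathcal C_j)\le\Gamma_\beta\big(q(\sigma,\cdot)\ge q_0\big)\le2e^{-N(\Sigma-2\varepsilon)},$$
where the last step is (12). This proves property 1.

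*Dynamics.* The heat-bath operator $P$ is an average of orthogonal projections in $L^2(\Gamma_{\beta'})$, so $P^m$ is positive semidefinite. Regard $W$ as a matrix-valued element of this space. Let $g$ be its conditional mean on each cluster, and zero outside the clusters. By (15),
$$\langle W,g\rangle=\|g\|^2\ge4Qq_0^2-o(1).$$
By properties 2 and 3 and a union bound, the stationary chain stays in one cluster for $e^{\eta N/2}$ steps with probability $1-o(1)$. So $\|P^mg-g\|=o(1)$ throughout this time, and
$$0\le\langle W-g,P^m(W-g)\rangle=\langle W,P^mW\rangle-\|g\|^2+o(1).$$
Together with (14), this gives property 4. ∎

### 4.4 The transition

*Proof of Theorem 3.* For $\beta\le B$, each colour has probability bounded away from zero at any node, given all the other nodes. By the chain rule, the Gibbs entropy is at least $h_0N$ for a constant $h_0>0$. Thus $F_N-\beta F_N'\ge h_0$.

Suppose $F(\beta)=\Phi(\beta)$ with $\beta>0$. Convexity of $F_N$ and the bound $F\le\Phi$ give
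$$\liminf F_N'(\beta)\ge\frac{\Phi(\beta)-\Phi(\beta-\varepsilon)}\varepsilon .$$
Letting $\varepsilon\to0$ yields $S(\beta)\ge h_0$. Hence $F(\beta_s)<\Phi(\beta_s)$, and so $\Sigma(\beta_s)<0$.

Let $\beta_K$ be the first zero of $\Sigma$, and $\beta_c=\inf\{\beta:\Sigma(\beta)<0\}$. Continuity and $\Sigma(0)>s_0$ give $0<\beta_K\le\beta_c<\beta_s$, $\Sigma(\beta_c)=0$, and the existence of $\beta_1$. By Theorem 2(a), $F$ equals the analytic function $\Phi$ on $[0,\beta_c]$ but in no neighbourhood of $\beta_c$. So $F$ is not analytic there. Cases (i)–(iii) are verified in Appendix B. ∎

Since $S(\beta_c)\ge h_0$, the gap $\beta_s-\beta_c$ is bounded below independently of the subsequence.

## 5 Mixed Connectivities at Zero Temperature

We prove the first part of Theorem 4; the second is in Appendix B. In this section $c=3+p$ and $d(x,y)=x\ln(x/y)-x+y\ge0$. The final numerical inequalities are strict, so we may treat $p$ as the exact fraction of nodes of connectivity 4.

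### 5.1 The annealed entropy

In a complete colouring, a node of colour $a$ has *kind* $\varnothing$ if its connectivity is 3. Otherwise its kind is the one colour $b$ repeated in its star. Its neighbours' colours can be arranged in 6, 12 or 24 ways, according as the kind is $\varnothing$, $b\ne a$ or $a$.

Let $\alpha_a$ be the colour frequencies, and $x_{ab}$ the fraction of nodes of colour $a$ that have kind $b$. The number of half-edges from colour $a$ to colour $b$ is $Ne_{ab}$, where
$$e_{ab}=\alpha_a(\mathbf 1[a\ne b]+x_{ab})=e_{ba}.$$
Define
$$S_{\rm ann}(p)=\max_{z\ge0}\Big\{\ln24+p\ln(6+4z)-\frac c2\ln(12+4z^2)\Big\}.$$
The maximiser solves $2z^2+cz=2p$. Put $x^*=p/(3+2z)$. As reference values take $\alpha^*_a=1/4$, $x^*_{a\varnothing}=1-p$, $x^*_{aa}=2zx^*$, and $x^*_{ab}=x^*$ for $b\ne a$. Then $e^*=c\,\pi_z$.

Counting as in section 3.3, the expected number of complete colourings with given $(\alpha,x)$ is at most $e^{N(S_{\rm ann}-\Delta+o(1))}$, where
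$$\Delta=D(\alpha\|\alpha^*)+\sum_a\alpha_aD(x_a\|x_a^*)-\frac U2,\qquad U=\sum_{a,b}d(e_{ab},e^*_{ab}).$$
For $p=0$, symmetry of $e$ forces $\alpha=\alpha^*$ and $\Delta=0$. Let $p>0$, and put $g_a=(4/c)\sum_be_{ab}$ and $R=\sum_{a,b}e_{ab}\ln g_a$.

The sum $\sum_bd(e_{ab},te^*_{ab})$ is minimised at $t=g_a$. Comparing with $t=4\alpha_a$ gives
$$U-R\le\sum_{a,b}\alpha_a\,d\big(\mathbf 1[a\ne b]+x_{ab},\,\mathbf 1[a\ne b]+x^*_{ab}\big).$$
Lemma 1(ii) gives $\sum g_ag_be^*_{ab}\le c$. With the symmetry of $e$, this yields $U-2R\ge\sum d(e_{ab},g_ag_be^*_{ab})$. Since $U/2=(U-R)-(U-2R)/2$,
$$\Delta\ge D(\alpha\|\alpha^*)+\sum_{a\ne b}\alpha_a\,v(x_{ab})+\tfrac12\,d(e_{11},g_1^2e^*_{11}),\tag{16}$$
where $v(x)=d(x,x^*)-d(1+x,1+x^*)$. We have $v(x^*)=v'(x^*)=0$ and $v''(x)=1/[x(1+x)]$. So every term of (16) is nonnegative.

The function $S_{\rm ann}$ is convex, being a maximum of affine functions of $p$. Direct evaluation gives
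$$S_{\rm ann}(0)=-\tfrac12\ln3,\qquad S_{\rm ann}(0.824)<-0.0002,\qquad S_{\rm ann}(0.825)<0.00047,$$
the last two maximisers being $z\approx0.36231$ and $z\approx0.36262$. This settles $p\le0.824$. For $0.824\le p\le0.825$, it leaves only statistics with $\Delta\le0.0005$.

### 5.2 Free nodes

In the remaining range, $0.2212\le x^*\le0.2215$ and $e^*_{11}\ge0.04$. We bound the three terms of (16) by $0.0005$ in turn.

- Pinsker's inequality gives $\alpha_a\ge0.234$.
- Since $v(x)\ge1.84(x^*-x)^2$ for $x\le x^*$, we get $x_{ab}\ge0.187$ for $a\ne b$.
- Hence $g_1\ge0.87$ and $g_1^2e^*_{11}\ge0.03$. Since $d(0.02,0.03)>0.001$, we get $e_{11}\ge0.02$.

There are $Ne_{11}$ nodes of colour 1 and kind 1. Each has exactly one neighbour of every colour. Call such a node *free* if its neighbours of colours 2, 3 and 4 all have kind 1. A free node can be recoloured without spoiling completeness. So a complete colouring with as few nodes of colour 1 as possible has no free node. Following an idea from random satisfiability [24], we count only colourings without free nodes.

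Condition on all the stars. The matchings between colour 1 and colours $b=2,3,4$ are uniform and independent. For each $b$, our $Ne_{11}$ nodes draw partner half-edges without replacement. The fraction of these half-edges that belong to nodes of kind 1 is
$$\frac{2x_{b1}}{1+x_{b1}}\ge0.315 .$$
Sampling without replacement is negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables [25]. The probability that no node is free is therefore at most
$$(1-0.315^3)^{0.02N}\le e^{-0.0006N}.$$
Since $S_{\rm ann}<0.00047$, the expected number of complete colourings without a free node is exponentially small. ∎

## 6 Conclusion

On random regular graphs, convex neighbourhood costs make the neighbours of a node negatively dependent and keep the link correlation small. Together these facts make the paramagnet locally stable at every positive temperature. When its entropy turns negative, it must end in a random first-order transition, strictly above the zero entropy temperature. For $Q=4$ and $c=3$ this happens at every second neighbour strength in $(0,1]$, supporting the explanation proposed in [11]. For the quadratic cost, the transition lies above $T\approx0.65$, and so is not the spinodal of the replica symmetric solution.

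We have not shown that the limits exist along all sizes, or that $\beta_K=\beta_c$. We have also not treated the structure deep in the glass phase, positive temperatures at non-integer connectivity, or the existence of complete four-colourings for $3.825<\langle c\rangle\le4$.

## Appendix A Concentration and Continuity

A *switching* re-pairs the four half-edges of two links. It changes $\ln Z$ and $\ln Y$ by $O(1)$, uniformly for $\beta\le B$. Recolouring one node of $\sigma$ also changes $\ln Y$ by $O(1)$. Azuma's inequality for the martingale exposing the pairs one at a time [16] gives the concentration of $\ln Z$.

Under $\mathbb P^*$, condition on the list of all stars. Each half-edge then carries a label $(a,a')$. The pairing consists of independent uniform matchings between the labels $(a,a')$ and $(a',a)$, and uniform pairings within the labels $(a,a)$. The same martingale concentrates $\ln Y$ about its conditional mean $m_\beta(\nu)$, which depends on the list only through its type $\nu$. We claim
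$$|m_\beta(\nu)-m_{\beta'}(\nu')|\le CN\big(\|\nu-\nu'\|_1+|\beta-\beta'|\big).\tag{17}$$

The dependence on $\beta$ follows from $|E|=O(N)$. For the dependence on $\nu$, order the two lists so that they differ at only $j=N\|\nu-\nu'\|_1/2$ nodes. Discard the half-edges of these nodes, and $O(j)$ others, so that the remaining common labelled set admits a consistent pairing.

A uniform consistent pairing for either list induces one of the common set: keep the internal pairs, and pair the $O(j)$ leftover half-edges uniformly among the consistent choices. The result is uniform by symmetry. Couple the two original pairings so that they induce the same one. They then differ by $O(j)$ switchings, and the two colourings differ at no more than $j$ nodes. This proves (17).

By (6), the planted type is within any fixed distance of $\mu$, except with exponentially small probability. With (17), this gives the concentration of $\ln Y$. Since $\mu$ and $\Phi$ are smooth in $\beta$, it also gives the Lipschitz estimate for $\Sigma_N$. The estimate for $F_N$ follows from $|E|=O(N)$.

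## Appendix B Entropy of the Paramagnetic State

### B.1 Regular graphs

Let $\phi_{\min}=\min\phi$. Comparing with $z=1$ in Lemma 2 gives $\Phi\ge-\beta\phi_{\min}-c\ln Q$. If $S$ had no zero, it would be positive throughout, since $S(0)=\ln Q$. Then $\Phi/\beta$ would be decreasing, and hence $\Phi+\beta\phi_{\min}\ge0$ for all $\beta>0$. So it suffices to show that $\Phi+\beta\phi_{\min}<0$ for large $\beta$.

In case (iii), the minimisers of $\phi$ are the 24 stars with four different colours. Since $z\le1$, we get $\Phi+\beta\phi_{\min}\le\ln24-\frac32\ln12+o(1)<0$.

For the quadratic cost, put $r=r(1)$. Lemma 1(ii) and Cauchy–Schwarz give
$$A(z)\le A(1)(1-r+rz)^c,\qquad(1-r+rz)^2\le\frac{Q-1+z^2}Q\Big(1+\frac{(1-Qr)^2}{Q-1}\Big).$$
By (4) and $r\le1/Q$, we have $0\le1-Qr\le(Q-1)/c$. Therefore
$$\limsup_{\beta\to\infty}e^{\Phi+\beta\phi_{\min}}\le Q\,P_{\rm eq}\,e^{(Q-1)/(2c)},\tag{18}$$
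where $P_{\rm eq}$ is the probability that $c+1$ uniform colours have counts differing by at most one.

In case (i), write $c+1=jQ$. Then $P_{\rm eq}=(jQ)!/(Q^{jQ}j!^Q)$, and the right side of (18) decreases with $j$. At the smallest allowed $j$ it equals $\frac34e^{1/6}$ for $Q=2$ and $\frac{10}{27}e^{1/5}$ for $Q=3$. For $Q\ge4$ it is at most $\frac38e^{1/2}$. All three numbers are less than 1.

In case (ii), let $j=\lfloor(c+1)/Q\rfloor\ge1$. Represent the counts as independent Poisson variables of mean $(c+1)/Q$, conditioned on their sum being $c+1$. Each lies in $\{j,j+1\}$ with probability at most $2/\sqrt{2\pi j}<0.8/\sqrt j$. The conditioning event has probability at least $1/(e\sqrt{c+1})$. Hence
$$Q\,P_{\rm eq}\le e\sqrt2\;Q^{3/2}\,0.8^Q\,j^{-1/2}.$$
This tends to zero as $c\to\infty$, uniformly in $2\le Q\le c+1$, while the last factor of (18) is at most $e^{1/2}$.

### B.2 Mixed connectivities

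Let $Q=4$, $c=3+p$ and $f=4p/c$. In the zero temperature paramagnetic solution [11, 12], nodes of connectivity 3 send the message 0. The messages from nodes of connectivity 4 are independent copies $z_i$ of a solution of
$$z\overset{\rm law}=\frac3{6+z_1+\dots+z_{k'}},\qquad k'\sim\mathrm{Bin}(3,f).$$
With $k\sim\mathrm{Bin}(4,f)$, the entropy is
$$S_{\rm para}=\ln24-\frac c2\ln12+p\,\mathbb E\ln\Big(6+\sum_{i\le k}z_i\Big)-2pf\,\mathbb E\ln\Big(1+\frac{z_1z_2}3\Big).$$
At $p=0$ it equals $-\frac12\ln3$.

Let $\xi$ be the law on $\{0,\dots,k\}$ with weights proportional to $(6,z_1,\dots,z_k)$. Let $\nu=(1-ky,y,\dots,y)$, where $0<y<1/4$. For $i\ge1$ we have $\xi_i=z_iz'/(3+z_iz')$, where $z'$ is the message computed from the other neighbours. After size-biasing $k$, the variables $z_i$ and $z'$ are independent copies of $z$. Expanding the divergences, the terms in $\mathbb E\ln z$ cancel, leaving
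$$S_{\rm para}=S_y+p\,\mathbb E\Big[D(\nu\|\xi)-\frac12\sum_{i=1}^k\big(d(y,\xi_i)+d(1-y,1-\xi_i)\big)\Big],$$
where
$$S_y=\Big[\ln24+p\ln6-\frac c2\ln12\Big]+2pf\big[(1-y)\ln(1-y)-y\ln(12y)\big]-p\,\mathbb E\big[(1-ky)\ln(1-ky)\big].$$

Since $y,\xi_i\le1/2$, comparing second derivatives in $y$ gives $d(1-y,1-\xi_i)\le d(y,\xi_i)$. Also $D(\nu\|\xi)\ge\sum_{i\ge1}d(y,\xi_i)$. Hence $S_{\rm para}\ge S_y$.

At $p=0.825$ and $y=0.056$, the three terms of $S_y$ are $-0.09613$, $-0.04576$ and $0.14218$, to five decimals. So $S_{\rm para}>0.0002$, completing the proof of Theorem 4. ∎

## References

[1] T. R. Kirkpatrick, D. Thirumalai and P. G. Wolynes, Phys. Rev. A **40**, 1045 (1989).

[2] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová, Proc. Natl. Acad. Sci. USA **104**, 10318 (2007).

[3] F. Krzakala and L. Zdeborová, Europhys. Lett. **81**, 57005 (2008).

[4] D. Achlioptas and A. Coja-Oghlan, Proc. 49th IEEE FOCS, 793 (2008).

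[5] A. El Alaoui, A. Montanari and M. Sellke, arXiv:2307.04659.

[6] D. Gamarnik, A. Jagannath and E. C. Kızıldağ, arXiv:2307.07461.

[7] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, Adv. Math. **333**, 694 (2018).

[8] Z. Chen, C. Wang and X. Zhang, arXiv:2610.40510.

[9] A. Auffinger, A. El Alaoui and M. Sellke, arXiv:2506.02238.

[10] S. Bounkong, J. van Mourik and D. Saad, Phys. Rev. E **74**, 057101 (2006).

[11] K. Y. M. Wong and D. Saad, J. Phys. A **41**, 324023 (2008); arXiv:0704.3835.

[12] A. Pelizzola, M. Pretti and J. van Mourik, arXiv:1104.4024.

[13] J. Raymond and K. Y. M. Wong, arXiv:1206.4270.

[14] U. Feige, M. M. Halldórsson, G. Kortsarz and A. Srinivasan, SIAM J. Comput. **32**, 172 (2002).

[15] P. Dankelmann and N. Calkin, Ars Combin. **73**, 247 (2004).

[16] N. C. Wormald, Models of random regular graphs, in *Surveys in Combinatorics 1999* (Cambridge University Press), 239.

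[17] A. Bristiel and P. Caputo, Ann. Inst. H. Poincaré Probab. Statist. **60**, 54 (2024); arXiv:2109.06009.

[18] P. Brändén and J. Huh, Ann. of Math. **192**, 821 (2020).

[19] N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong, Proc. 54th ACM STOC (2022).

[20] I. Oppenheim, Discrete Comput. Geom. **59**, 293 (2018).

[21] Á. Backhausz and B. Szegedy, Random Struct. Algorithms **53**, 389 (2018).

[22] S. Franz and G. Parisi, J. Phys. I France **5**, 1401 (1995).

[23] G. Calinescu, H. Karloff and Y. Rabani, SIAM J. Comput. **34**, 358 (2005).

[24] O. Dubois and Y. Boufkhad, J. Algorithms **24**, 395 (1997).

[25] K. Joag-Dev and F. Proschan, Ann. Statist. **11**, 286 (1983).
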